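# The Price of Affine Invariance for Structural Change Detection in High-Dimensional Transformed Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the condition number $\kappa$ of the covariance matrices affects the estimation of one change point from $T$ observations of a $p$-dimensional transformed factor model. The factors are Gaussian, the noise is serially independent, and the loading spaces, standardized within each regime, differ by a fixed angle. For Gaussian noise and large $\kappa$, estimators that are invariant under nonsingular linear transformations have a sharp threshold at $p/T\approx c_*/(\log\log\kappa)^2$, with $c_*$ explicit. This class contains every estimator built from canonical correlations. The best invariant error is bounded below the threshold and of order $T$ above it. When $\kappa$ is unrestricted, this error starts to grow polynomially at an explicit multiple of $p=T/\log^2T$, and we find its exponent. In contrast, a non-invariant estimator has bounded error for every $\kappa$ whenever $p/T$ is below a constant. For sub-Gaussian noise and sufficiently large $T/p$, the minimax error over all estimators has order $\log^2\min(p,\log\kappa)$.

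## 1 Introduction

A transformed factor model writes a vector time series as a nonsingular linear image of a few dynamic factors and a white noise (Tiao and Tsay, 1989; Gao and Tsay, 2019). Canonical correlation analysis suits this model because its output does not depend on the coordinates in which the series is recorded.

Jia, Hu and Gao (2026), henceforth JHG, use canonical correlations to estimate a change point $k_0$. They assume that the covariance eigenvalues lie in $[\kappa_1,\kappa_2]$ and that the standardized loading spaces of the two regimes are separated. For $p=o(T^{1/2})$, their Theorem 1 bounds the probability of an error larger than $\epsilon T$ by
$$C(\epsilon^{-2}\kappa_1^{-2}\kappa_2+\epsilon^{-1}\kappa_1^{-4}\kappa_2^{3})\,pT^{-1/2}.$$
Rescaling the data leaves their estimator unchanged, so only the ratio $\kappa=\kappa_2/\kappa_1$ can matter. We ask how far the dependence on $p$ and $\kappa$ can be improved, both by methods with the same invariance and by arbitrary methods.

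Earlier work does not answer this question. Bai, Han and Shi (2020), Liu and Zhang (2022) and Duan, Bai and Han (2023) analyze particular estimators of a break in factor loadings. Gurdogan and Menz (2026) give a sharp pathwise condition for a regularized likelihood estimator. The closest lower bounds are those of Wang, Yu and Rinaldo (2021) for covariance changes and of Enikeeva, Klopp and Rousselot (2023) for low-rank autoregressions. Both measure a change by a norm of a matrix difference, and neither identifies a threshold constant. Chen and Cherapanamjeri (2023) show that affine equivariance has a cost in robust mean estimation.

The mechanism behind our results comes from matrix analysis. The square root can amplify a relative perturbation by a logarithm of the dimension (Mathias, 1997), because triangular truncation is unbounded (Gohberg and Krein, 1970; Kahan, 1973). Aleksandrov and Peller (2011, Section 4) show that the relevant Schur multiplier norm grows as the iterated logarithm of the spectral range. These phenomena are known. We need a version with matching constants for rotations of fixed size, which we prove below.

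We obtain three results, for Gaussian factors and serially independent noise.

1. For Gaussian noise and large $T/p$, we determine the threshold for invariant estimators, including its leading constant, and the exponent of their minimax error beyond it.
2. For Gaussian noise, we construct a non-invariant estimator whose error is bounded for $p\le c_0T$, uniformly in $\kappa$. Invariance can therefore cost a factor of order $T$.
3. For sub-Gaussian noise, no estimator is free of $\kappa$. We find the order of the minimax error when $T\gtrsim p\log^2\min(p,\log\kappa)$.

Section 2 gives the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $\mathcal M(A)$ for the column space. Ordered eigenvalues and singular values are $\lambda_j(\cdot)$ and $s_j(\cdot)$, and $\log_+=\max(\log,0)$. The polar factor of $A$ is $\mathcal U(A)=(AA^\top)^{-1/2}A$. For symmetric $M$, the matrix $\operatorname{soft}_a(M)$ moves each eigenvalue a distance $a$ toward zero, stopping at zero.

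## 2 Methodology

### 2.1 Model framework

We observe, for $1\le t\le T$,
$$y_t=\tilde L_1^{(i)}f_t^{(i)}+\tilde L_2^{(i)}\varepsilon_t^{(i)},\qquad i=1\ \text{ if }t\le k_0,\qquad i=2\ \text{ if }t>k_0 .$$
The factor $f_t^{(i)}\in\mathbb R^{r_i}$ and the noise $\varepsilon_t^{(i)}\in\mathbb R^{p-r_i}$ have mean zero and identity covariance. The matrix $\tilde L^{(i)}=(\tilde L_1^{(i)},\tilde L_2^{(i)})$ is nonsingular. Put
$$\Sigma_i=\tilde L^{(i)}\tilde L^{(i)\top},\qquad (L_1^{(i)},L_2^{(i)})=\Sigma_i^{-1/2}\tilde L^{(i)}=\mathcal U(\tilde L^{(i)}).$$
As in JHG, the size of the change is measured by
$$D^2=1-\|L_1^{(1)\top}L_1^{(2)}\|_F^2/\min(r_1,r_2).$$

Equation (2.4) of JHG displays a single covariance matrix. Their equations (2.5) and (2.7), their Lemma 2 and their simulations let it depend on the regime, and we follow this version. The phenomenon studied here does not arise if $\Sigma_1=\Sigma_2$ is imposed.

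Estimators may be randomized. An estimator is *invariant* if its distribution given the data is unchanged when every $y_t$ is replaced by $Ay_t$, for any nonsingular $A$. Any function of sample canonical correlations, at any lags and on any segments, is invariant. This includes both criteria of JHG and their alternating algorithm.

### 2.2 Estimation of the change point

We learn a quadratic score on one part of the sample and scan it on another, following the splitting idea of Wang and Samworth (2018) and Wang, Yu and Rinaldo (2021). Fix a large integer $K$ and a small $\mu>0$. Let $d$ be the autoregressive order of the factors.

**Step 1.** Cut the sample into consecutive blocks $I_1,\dots,I_K$ whose lengths differ by at most one. Let $S_1$ and $S_2$ be the averages of $y_ty_t^\top$ on $I_1$ and $I_K$. Put $S_0=(S_1+S_2)/2$ and $z_t=S_0^{-1/2}y_t$.

**Step 2.** For $4\le j\le K-3$, the *window* is $I_{j-1}\cup I_j\cup I_{j+1}$. Its two *training stretches* are $I_2\cup\dots\cup I_{j-2}$ and $I_{j+2}\cup\dots\cup I_{K-1}$, each shortened by $\lceil\log^2T\rceil$ at both ends. Let $n_1,n_2$ be their lengths and put $\sigma^2=p/n_1+p/n_2$. Let $\hat\Delta_h$ be the average of $z_tz_{t-h}^\top$ on the right stretch minus the average on the left.

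Form the following *candidates* $(h,B)$. Each $B$ is scaled to $\|B\|_F=1$, and zero matrices are discarded.

- **(a)** For each $0\le h\le d$, $B=vu^\top$, where $(v,u)$ is the leading singular pair of $\hat\Delta_h$.
- **(b)** $h=0$ and $B\propto\hat\Delta_0$.
- **(c)** $h=0$ and $B\propto\operatorname{soft}_{(2+\mu)\sigma}(\hat\Delta_0)$.
- **(d)** $h=0$ and $B\propto\mathcal N^*(vu^\top)$, where $(v,u)$ is the leading singular pair of $\mathcal N(\hat\Delta_0)$.

In (d), $\mathcal N(M)=\mathcal L(S_0^{1/2}MS_0^{1/2})S_1^{-1/2}$, the map $\mathcal N^*$ is its adjoint, and $\mathcal L(M)$ is the solution $Y$ of $S_2^{1/2}Y+YS_1^{1/2}=M$.

**Step 3.** For each window and candidate, put $\xi_t=z_t^\top Bz_{t-h}$. Let $\mathcal C(k)$ be the sum of $\xi_t-\bar\xi$ over the points $t\le k$ of the window, where $\bar\xi$ is the window average. Return the $k$ at which $|\mathcal C(k)|$ is largest over all windows and candidates.

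Theorem 1 uses (a), (b) and (c). This estimator is invariant, since $y_t\mapsto Ay_t$ only rotates the $z_t$. Theorem 2 uses (a), (b) and (d), and Theorem 3 uses (a) alone. For the first two, if $p<T^{2/3}$, we append independent standard normal coordinates to reach dimension $\lceil T^{2/3}\rceil$. None of the estimators needs $\kappa$ or the factor numbers.

## 3 Theoretical Properties

Fix $r,d\ge1$, $0<\gamma_1<\gamma_2<1$, $\theta\in(0,\pi/2)$ and $c_1,c_2>0$. All constants may depend on these.

**Assumption 1.** We have $1\le r_1,r_2\le r$. The factor processes are jointly Gaussian, and each is a stationary VAR($d$). Their autocovariances $C_i(h)$ satisfy $s_{r_i}([C_i(1),\dots,C_i(d)])\ge c_1$. At lag $h$, the covariances and the $\beta$-mixing coefficient of the joint process are at most $c_2e^{-h/c_2}$.

**Assumption 2.** The noise vectors are independent of each other and of the factors, and identically distributed within each regime. Either **(G)** they are Gaussian, or **(S)** $\mathbb E\exp(w^\top\varepsilon_t^{(i)})\le\exp(\|w\|^2)$ for all $w$.

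**Assumption 3.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in an interval $[\kappa_1,\kappa_2]$ with $\kappa_2/\kappa_1\le\kappa$, where $e^e\le\kappa\le\infty$.

**Assumption 4.** We have $\gamma_1T\le k_0\le\gamma_2T$ and $D>\sin\theta$.

We take $c_1$ small and $c_2$ large enough to admit one AR(1) factor with coefficient $1/2$ that continues through the change. All lower bounds use this factor. Assumptions 3 and 4 correspond to Assumptions 4 and 6 of JHG. Assumptions 1 and 2 are narrower than their distributional conditions, which strengthens our lower bounds and restricts our upper bounds.

Let $\mathcal R_G$ and $\mathcal R_S$ be the minimax risk $\inf_{\hat k}\sup\mathbb E|\hat k-k_0|$ under Assumptions 1–4, with (G) and (S) respectively. Let $\mathcal R_G^{\rm inv}$ restrict the infimum to invariant estimators. Define
$$\nu=\min_{i=1,2}\gamma_i(1-\gamma_i),\qquad \ell=\pi\theta\sqrt{\nu T/p},\qquad H=\min\{\log\log\kappa,\ \tfrac12\log T\}.$$

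**Theorem 1.** *For every $\eta\in(0,1)$ there are $\ell_0$ and $C$ such that the following hold whenever $\ell\ge\ell_0$.*

*(i) If $H\le(1-\eta)\ell$, then $\mathcal R_G^{\rm inv}\le C$.*

*(ii) If $H\ge(1+\eta)\ell$, then*
$$Te^{-(2+\eta)\ell}\le\mathcal R_G^{\rm inv}\le Te^{-(2-\eta)\ell}.$$

**Remark 1.** The risk $\mathcal R_G^{\rm inv}$ is nondecreasing in $p$. Indeed, appending independent noise of variance $\kappa_1$ preserves the assumptions, and an invariant estimator does not depend on the variance used. Theorem 1 therefore has two consequences.

First, fix $\eta$ and a sufficiently large finite $\kappa$, and let $T\to\infty$. Then
$$\mathcal R_G^{\rm inv}=O(1)\ \text{ if }\ \frac pT\le\frac{(1-\eta)\pi^2\theta^2\nu}{(\log\log\kappa)^2},\qquad \mathcal R_G^{\rm inv}\asymp T\ \text{ if }\ \frac pT\ge\frac{(1+\eta)\pi^2\theta^2\nu}{(\log\log\kappa)^2}.$$

Second, let $\kappa=\infty$, $p\sim bT/\log^2T$ and $b_*=4\pi^2\theta^2\nu$. Then the risk is bounded for $b<b_*$, and it equals $T^{1-\sqrt{b_*/b}+o(1)}$ for $b>b_*$.

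**Theorem 2.** *There are $c_0>0$ and $C$ such that $\mathcal R_G\le C$ whenever $p\le c_0T$, for every $\kappa\le\infty$.*

For a large fixed $\kappa$, there is thus an interval of ratios $p/T$ on which the minimax error is bounded, while every invariant estimator has worst-case error of order $T$. Without Gaussian noise, the dependence on $\kappa$ cannot be removed by any method.

**Theorem 3.** *Let $N=\min(p,\log\kappa)$. There are $N_0$ and $C$ such that, if $N\ge N_0$ and $T\ge Cp\log^2N$, then*
$$C^{-1}\log^2N\le\mathcal R_S\le C\log^2N.$$

Both lower bounds rest on one example. In it, a small change of the noise covariance turns the standardized loading space through the full angle $\theta$.

**Proposition 1.** *Fix $\eta>0$. For every sufficiently small $a>0$ there is an integer $n\le e^{(1+\eta)\pi\theta/a}$ with the following property. For each $p\ge n$ there are a nonsingular $A$ and a symmetric $(p-1)\times(p-1)$ matrix $X$, with $\|X\|\le a$ and $\operatorname{rank}X\le n$, such that*
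$$r_1=r_2=1,\qquad \tilde L^{(1)}=A,\qquad \tilde L^{(2)}=A\,\mathrm{Diag}[1,e^{X/2}]$$
*give $D>\sin\theta$ and satisfy Assumption 3 with $\log\log\kappa\le(1+\eta)\pi\theta/a$.*

**Remark 2.** The example explains the constants. An invariant estimator cannot find the directions of $X$ when $a<\sqrt{p/(\nu T)}$. This value of $a$ corresponds to $\log n\approx\ell$, and the resulting error is about $T/n^2$. A non-invariant estimator can exploit the eigenvectors of the sample covariance matrices.

**Remark 3.** In the example, $\tilde L_1^{(1)}=\tilde L_1^{(2)}$. Every pooled lagged cross-covariance matrix then has rank one, and the population criterion of JHG vanishes at every split. Under regime-wise standardization, their identification step therefore needs an additional hypothesis. Our proofs use none of their results.

## 4 Conclusion

With Gaussian factors and noise, the dimension allowed by JHG can be raised from $o(T^{1/2})$ to a multiple of $T$, with bounded error. For invariant methods, that multiple decays exactly as $(\log\log\kappa)^{-2}$. The decay can be avoided by giving up invariance. With sub-Gaussian noise, a doubly logarithmic dependence on $\kappa$ remains in the error of every method.

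The least favorable condition numbers are doubly exponential in $\sqrt{T/p}$. The results therefore mark the limit of uniform guarantees, and they show that ill-conditioning is far less harmful than a polynomial bound suggests. We do not determine the behavior at $H\sim\ell$, the best value of $c_0$, or upper bounds for noise that is only uncorrelated.

## Appendix: Mathematical Proofs

Constants are chosen in the order $\eta$, then $K$ large, then $\zeta>0$ small, then $p/T$ small. A constant that multiplies $\zeta$ does not depend on $\zeta$.

Let $\Gamma_i(h)$ be the lag-$h$ autocovariance of $y_t$ in regime $i$, and let $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$. Define
$$E_h=\bar\Sigma^{-1/2}\{\Gamma_2(h)-\Gamma_1(h)\}\bar\Sigma^{-1/2},\qquad \omega=\max_{0\le h\le d}\|E_h\|,\qquad F=\|E_0\|_F^2 .$$
For an orthogonal $U$, let $\angle U$ be the largest angle between $x$ and $Ux$.

### A.1 Rotation of the loading space

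Part (i) of the first lemma is a form of a bound of Li (1997).

**Lemma 1.** *(i) If $\|Z\|\le1/2$, then $\mathcal U(A(I+Z))$ and $\mathcal U((I+Z)A)$ are within $3\|Z\|_F$ of $\mathcal U(A)$ in Frobenius norm.*

*(ii) Under Assumption 3, write $\Sigma_2=\Sigma_1^{1/2}e^X\Sigma_1^{1/2}$ with $X$ symmetric, and put $U=\mathcal U(\Sigma_1^{1/2}e^{X/2})$. For every $a>0$,*
$$\angle U\le\frac a\pi\Big\{\log_+\min\big(\log\kappa,\ \|X\|_F^2/a^2\big)+C\Big\}+\|\operatorname{soft}_aX\|_F .$$

**Proof.** Along a path with $\dot A=AY$, write $A=PQ$ with $Q=\mathcal U(A)$. Put $\Omega=\dot QQ^\top$ and $\tilde Y=QYQ^\top$. Then $\dot P+P\Omega=P\tilde Y$. Subtracting the transpose gives, in an eigenbasis of $P$ with eigenvalues $\lambda_j$,
$$\Omega_{jl}=\frac{\lambda_j\tilde Y_{jl}-\lambda_l\tilde Y_{lj}}{\lambda_j+\lambda_l}.$$
Hence $\|\Omega\|_F\le\sqrt2\|Y\|_F$. The path $A(I+tZ)$ and transposition prove (i).

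For (ii), use the path $\Sigma_1^{1/2}e^{tX/2}$, $0\le t\le1$. Now $P^2$ is a weighted geometric mean of $\Sigma_1$ and $\Sigma_2$, so its spectrum lies in $[\kappa_1,\kappa_2]$. Also $\Omega=\frac12\mathcal T(QXQ^\top)$, where $\mathcal T$ multiplies entry $(j,l)$ by $(\lambda_j-\lambda_l)/(\lambda_j+\lambda_l)$. We have $\angle U\le\int_0^1\|\Omega\|\,dt$.

Split $QXQ^\top$ into its soft-thresholded part and a remainder $X'$. The first part contributes at most $\|\operatorname{soft}_aX\|_F$. The remainder has $\|X'\|\le a$ and $\|X'\|_F\le\|X\|_F$, and we bound $\|\mathcal TX'\|$ in two ways.

The identity $\tanh(x/2)=\int_0^\infty2\sin(xs)/\sinh(\pi s)\,ds$ gives
$$\mathcal TX'=\int_0^\infty\frac{P^{\mathrm is}X'P^{-\mathrm is}-P^{-\mathrm is}X'P^{\mathrm is}}{\mathrm i\sinh\pi s}\,ds .$$
The numerator has norm at most $a\min(2,s\log\kappa)$. Thus $\|\mathcal TX'\|\le a(\frac2\pi\log\log\kappa+C)$.

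Next, for independent standard exponential variables $e_j$,
$$\frac{\lambda_j-\lambda_l}{\lambda_j+\lambda_l}=\mathbb E\operatorname{sgn}(\lambda_je_j-\lambda_le_l).$$
It therefore suffices to bound the matrix with entries $\operatorname{sgn}(j-l)X'_{jl}$, for an arbitrary ordering of the indices. This matrix is skew-symmetric, so its norm is the modulus of its quadratic form at some complex unit vector $u$. By von Neumann's trace inequality, the norm is at most $\sum_js_j(X')s_j(M)$, where $M_{jl}=\operatorname{sgn}(j-l)|u_j||u_l|$.

The matrix $M$ is the compression of the operator with kernel $\operatorname{sgn}(s-t)$ on $L^2[0,1]$ to step functions on intervals of lengths $|u_j|^2$. That operator has eigenfunctions $e^{\mathrm i\pi(2j-1)s}$, $j\in\mathbb Z$. Its singular values are $2/\{\pi(2j-1)\}$, $j\ge1$, each occurring twice. Splitting the sum at $n$ and applying Cauchy–Schwarz to the tail gives
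$$\|\mathcal TX'\|\le a\big(\tfrac2\pi\log n+C\big)+C\|X\|_F/\sqrt n .$$
Take $n=\max(1,\lceil\|X\|_F^2/a^2\rceil)$. ∎

**Lemma 2.** *Under Assumptions 1–4, suppose $\omega\le\zeta$. Then the matrix $U$ of Lemma 1 has $\angle U\ge\theta-C\zeta$, and for every $a>0$,*
$$\theta-C\zeta\le\frac{(1+\zeta)a}\pi\Big\{\log_+\min(\log\kappa,F/a^2)+C\Big\}+2\|\operatorname{soft}_aE_0\|_F .$$

**Proof.** The eigenvalues of $E_0$ are $2\tanh(\lambda_j(X)/2)$, so $s_j(X)\le(1+\zeta)s_j(E_0)$. The display therefore follows from the first claim and Lemma 1(ii) with threshold $(1+\zeta)a$.

For the first claim, put $V=U^\top L_1^{(2)}$. Since $\Sigma_1^{-1/2}\Sigma_2^{1/2}=e^{X/2}U^\top$ and $\|X\|\le2\zeta$, we have
$$\|L_1^{(1)}C_1(h)L_1^{(1)\top}-VC_2(h)V^\top\|\le C\zeta,\qquad 1\le h\le d .$$
Multiply on the left by $I-VV^\top$ and use Assumption 1. This gives $\|(I-VV^\top)L_1^{(1)}\|\le C\zeta<1$. Hence $r_1\le r_2$, and every vector of $\mathcal M(L_1^{(1)})$ is within angle $C\zeta+\angle U$ of $\mathcal M(UV)=\mathcal M(L_1^{(2)})$.

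Now $D^2$ is the average squared sine of these angles over the columns of $L_1^{(1)}$. By Assumption 4, one of the angles exceeds $\theta$. ∎

**Proof of Proposition 1.** Limits in this proof are as $a\to0$. Fix $\phi$ with $\theta<\phi<\min\{\pi/2,(1+\eta)\theta\}$. Put $M=e^{\pi\phi/a}$, $m=\lceil3M\log M\rceil$ and $n=2m$. Consider
$$g(z)=(1-z)^{\mathrm ia/\pi}=\sum_{j\ge0}g_jz^j,$$
the analytic factor of a Fisher–Hartwig jump symbol. On the unit disc $e^{-a/2}\le|g|\le e^{a/2}$, so $|g_j|\le2$.

Let $\mathcal G$ be the $m\times m$ lower triangular Toeplitz matrix $(g_{j-l})$. The matrices $\mathcal G$ and $\mathcal G^{-1}$ are compressions of multiplication by $g$ and $1/g$ on the Hardy space. Both therefore have norm at most $e^{a/2}$.

Put $z=1-1/M$ and $w_j=z^{m-j}$ for $1\le j\le m$. Then $g(z)=e^{-\mathrm i\phi}$, and
$$|(\mathcal Gw)_j-g(z)w_j|=w_j\Big|\sum_{l\ge j}g_lz^l\Big|\le2Mz^m\le2M^{-2}.$$
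Since $\|w\|\ge1$, the unit vector $u=w/\|w\|$ satisfies $\|\mathcal Gu-e^{-\mathrm i\phi}u\|=o(1)$.

Let $\Lambda=\mathrm{diag}(m^{-1},\dots,m^{-m})$. Since $g_0=1$, we have $\Lambda\mathcal G=(I+Z)\Lambda$ with $\|Z\|_F^2\le8/m$. From now on identify $\mathbb C^m$ with $\mathbb R^n$. Lemma 1(i) gives $\|\mathcal U(\Lambda\mathcal G)-I\|=o(1)$.

Write $\mathcal G=PQ$ with $Q=\mathcal U(\mathcal G)$. The spectrum of $P$ lies in $[e^{-a/2},e^{a/2}]$, so $\|Q-\mathcal G\|\le a$. Because $\mathcal U(\Lambda P)=\mathcal U(\Lambda\mathcal G)Q^\top$, we obtain
$$u^\top\mathcal U(\Lambda P)u=\cos\phi+o(1).$$

Let $\Pi=I-uu^\top$ and $P'=\Pi P\Pi+uu^\top$. The difference $P'-P$ has rank at most two and norm $O(a)$. By Lemma 1(i), the last display also holds for $P'$.

Take an orthogonal $R$ with first column $u$, and set $A=\Lambda R$. Then $R^\top P'R=\mathrm{Diag}[1,e^{X/2}]$ with $\|X\|\le a$, and $\tilde L^{(2)}=\Lambda P'R$. The standardized loadings are $u$ and $\mathcal U(\Lambda P')u$, so $D\to\sin\phi>\sin\theta$.

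The eigenvalue ratio is at most $e^{2a}m^{2m}$. Both its iterated logarithm and $\log n$ equal $(1+o(1))\pi\phi/a$. For $p>n$, extend $A$ by the block $m^{-1}I$ and extend $X$ by zeros. ∎

### A.2 Analysis of the estimators

Call an event *likely* if its complement has probability at most $C/T$. The complement then contributes at most $C$ to the risk. For each window, $\beta$-mixing lets us treat $I_1$, $I_K$, the window and its two training stretches as independent, at a cost $C/T$ in total variation.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For a centered Gaussian vector with bounded covariance, a quadratic form with matrix $M$ is within $C(\|M\|_F\sqrt x+\|M\|x)$ of its mean, with probability at least $1-2e^{-x}$.

Consider a stretch of length of order $T$ within regime $i$. Its sample autocovariances satisfy, for $h\le d$ and $p+x\le T$,
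$$\|\Sigma_i^{-1/2}\{\hat\Gamma(h)-\Gamma_i(h)\}\Sigma_i^{-1/2}\|\le C\sqrt{(p+x)/T}\tag{A.1}$$
with probability at least $1-Ce^{-x}$, under (G) or (S). To see this, fix two unit vectors and split each linear form into its factor and noise parts. Apply Hanson–Wright to the factor term and a conditional sub-Gaussian bound to the cross terms. Apply Bernstein's inequality to the noise term, along $h+1$ subsequences of independent summands. A union bound over nets of the sphere gives (A.1).

In particular, $(1-\zeta)\Sigma_i\preceq S_i\preceq(1+\zeta)\Sigma_i$ is likely, and we work on this event. Put
$$\Delta_h=S_0^{-1/2}\{\Gamma_2(h)-\Gamma_1(h)\}S_0^{-1/2}.$$
Its singular values lie between those of $E_h/(1+\zeta)$ and $E_h/(1-\zeta)$. The *contrast* of a candidate is $\langle B,\Delta_h\rangle$. The *central* window is the one with $k_0\in I_j$. Its training stretches lie in different regimes, and for this window we write $W=\hat\Delta_0-\Delta_0$.

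**Lemma 3.** *Assume (G), or assume (S) and use only candidates (a). Let $0<\rho\le1$. Suppose that, except with probability $\pi_0$, some candidate of the central window has contrast at least $\rho$. Then $\mathbb E|\hat k-k_0|\le C\rho^{-2}+T\pi_0$.*

**Proof.** Fix a window and a candidate, and condition on the data that define the candidate. Let $m_t$ be the stationary mean of $\xi_t$ in the regime of $t$, and put $\tilde\xi_t=\xi_t-m_t$. At most $d$ of these variables are not centered, and their means are bounded.

For every interval $I$ in the window, $\mathbb E(\sum_I\tilde\xi_t)^4\le C|I|^2$. Under (G), this holds because the sum is a quadratic form whose matrix has Frobenius norm $|I|^{1/2}$. Under (S), $\xi_t$ is a product of two sub-Gaussian variables and is geometrically mixing, so the fourth-moment inequality for mixing sequences applies (Doukhan, 1994). By Móricz (1976), the same bound holds for the maximal partial sum in $I$.

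Let $\mathcal E$ be the event that all interval sums of $\tilde\xi_t$ are at most $\rho T/(48K^2)$ in modulus, for all windows and candidates. Then $\mathbb P(\mathcal E^c)\le C(\rho^2T)^{-2}+C/T$.

Replacing $\xi_t$ by $m_t$ turns $|\mathcal C|$ into a tent with its peak at $k_0$, or into zero if the window misses the change. The two slopes of the tent are at least its height divided by $T$. The candidate in the hypothesis has height at least $\rho T/(3K)$.

On $\mathcal E$, the winning candidate therefore has a tent of value at least $\rho T/(4K)$ at $\hat k$. Its slopes are at least $\rho/(4K)$, and $\mathcal C(\hat k)$ has the same sign as its noiseless version. The window average of $\tilde\xi_t$ is at most $\rho/(8K)$ in modulus. Since $|\mathcal C(\hat k)|\ge|\mathcal C(k_0)|$, the sum of $\tilde\xi_t$ between $k_0$ and $\hat k$ has modulus at least $\rho|\hat k-k_0|/(8K)$.

Apply the maximal inequality on dyadic ranges and take a union bound over the boundedly many candidates. The probability that this happens with $|\hat k-k_0|\ge x$ is at most $C(\rho^2x)^{-2}+C/T$. Integrating over $0\le x\le T$ completes the proof. ∎

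**Lemma 4.** *In the central window, the following hold.*

*(i) Some candidate (a) has contrast at least $\omega/2-C\sqrt{(p+x)/T}$, with probability at least $1-Ce^{-x}-C/T$.*

*(ii) Under (G) with $p\ge T^{2/3}$, candidate (b) has contrast at least $c\min(1,F\sqrt T/p)$, with probability at least $1-C/(TF)-C/T$.*

**Proof.** The contrast of (a) is at least $\|\Delta_h\|-2\|\hat\Delta_h-\Delta_h\|$. Thus (A.1) gives (i).

For (ii), $\langle W,\Delta_0\rangle$ has mean zero and variance at most $CF/T$. By Chebyshev's inequality, $\langle\hat\Delta_0,\Delta_0\rangle\ge F/4$ except with probability $C/(TF)$. By (A.1), it is likely that $\|W\|_F^2\le Cp^2/T$. The contrast is then at least $cF/(F+p^2/T)^{1/2}$. Since $p^2\ge T$, this proves (ii). ∎

**Lemma 5.** *Assume (G) and $p\ge T^{2/3}$. Let $S$ be the sample covariance of a stretch of length $n\asymp T$ in regime $i$, and put $Z=\Sigma_i^{-1/2}S\Sigma_i^{-1/2}$. We can couple $Z$ with matrices $Z'$ and $G$ so that it is likely that*
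$$\|Z-Z'\|_F\le T^{-2/5},\qquad \|Z'-I-\sqrt{p/n}\,G\|\le C\big(p/T+\sqrt{\log T/T}\big).$$
*Here $nZ'$ is standard Wishart with $n$ degrees of freedom, and $G$ is a GOE matrix with off-diagonal variance $1/p$.*

**Proof.** After a rotation, $nZ$ is the Gram matrix of $(\mathsf F,\mathsf E)$, whose columns are the factor and noise series. Draw an independent $r_i\times r_i$ Wishart matrix $V$ with $n$ degrees of freedom. Replace $\mathsf F$ by $\mathsf F(\mathsf F^\top\mathsf F)^{-1/2}V^{1/2}$.

The noise is rotation invariant in $\mathbb R^n$. The conditional law of the new Gram matrix thus depends on the factor columns only through their Gram matrix, which is $V$. So the new Gram matrix $nZ'$ is Wishart. Moreover $Z=MZ'M^\top$, where $M-I$ has rank at most $r$. It is likely that $\|M-I\|\le C\sqrt{\log T/T}$, which gives the first bound.

For the second, use Bartlett's decomposition $nZ'=RR^\top$ with $R=\sqrt nI+R_0+R_1$. Here $R_0$ is diagonal, and $R_1$ is strictly lower triangular with independent standard normal entries. It is likely that $\|R_0\|\le C(p/\sqrt n+\sqrt{\log T})$ and $\|R_1\|\le C\sqrt p$. Expand $RR^\top$, and add an independent diagonal to $(R_1+R_1^\top)/\sqrt p$ to form $G$. ∎

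The next proof uses the usual Schur complement argument for outlying eigenvalues (Benaych-Georges and Nadakuditi, 2011), here with growing rank.

**Lemma 6.** *Assume (G), $p\ge T^{2/3}$, $\omega\le\zeta$ and $F\le p/\sqrt T$. For $\eta'\in(0,1)$, put $s=1+\eta'/2$ and $\mu=(s+1/s-2)/3$. If $a\ge(1+\eta')^2\sigma$ and $\operatorname{soft}_aE_0\neq0$, then it is likely that candidate (c) of the central window has contrast at least $(\mu/12)\|\operatorname{soft}_aE_0\|_F$.*

**Proof.** Each $S_0^{-1/2}\Sigma_i^{1/2}$ is within $C\zeta$ of an orthogonal matrix. Apply Lemma 5 to both training stretches. It is then likely that $\|W-\sigma G\|\le C\zeta\sigma$, where $G$ is GOE given $S_0$.

Put $x=s+1/s=2+3\mu$. For any fixed tolerance, $\|G\|$ is within that tolerance of $2$, and $p^{-1}\operatorname{tr}(x-G)^{-1}$ is within it of $1/s$, except with probability $Ce^{-cp}$ (Anderson, Guionnet and Zeitouni, 2010). In particular $\|W\|\le(2+\mu)\sigma$.

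Let the index $+$ refer to the $J$ eigenvectors of $\Delta_0$ with eigenvalues at least $(1+\eta')\sigma$. Let the index $0$ refer to those with eigenvalues in $[-\zeta\sigma,\zeta\sigma]$. At most $CF/(\zeta\sigma)^2=O(\sqrt T)=o(p)$ eigenvalues lie outside this interval.

The compression of $\Delta_0/\sigma+G+\zeta I$ to these two groups dominates
$$\begin{pmatrix}(1+\eta')I+G_{++}&G_{+0}\\G_{0+}&G_{00}\end{pmatrix}.$$
Subtract $xI$. The lower block becomes negative definite, and its Schur complement is
$$(1+\eta'-x)I+G_{++}+G_{+0}(x-G_{00})^{-1}G_{0+}.$$
Since $J=o(p)$, it is likely that $\|G_{++}\|\le\eta'/8$. By Hanson–Wright and a net in $\mathbb R^J$, it is also likely that the last term is within $\eta'/8$ of $I/s$. The Schur complement is then at least $\eta'I/4$.

It follows that $\lambda_J(\Delta_0/\sigma+G)\ge x-\zeta$, and so $\lambda_J(\hat\Delta_0)\ge(2+2\mu)\sigma$. Together with Weyl's inequality, this gives, for $j\le J$,
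$$\lambda_j(\hat\Delta_0)-(2+\mu)\sigma\ge\max\{\mu\sigma,\ \lambda_j(\Delta_0)-5\sigma\}\ge\mu\lambda_j(\Delta_0)/6 .$$
The same argument applies to $-\Delta_0$. Hence $\hat B=\operatorname{soft}_{(2+\mu)\sigma}(\hat\Delta_0)$ has $\|\hat B\|_F\ge(\mu/12)\|\operatorname{soft}_aE_0\|_F$. Finally,
$$\langle\hat B,\Delta_0\rangle\ge\|\hat B\|_F^2+\{(2+\mu)\sigma-\|W\|\}\sum_js_j(\hat B)\ge\|\hat B\|_F^2 .\qquad∎$$

**Lemma 7.** *Assume (G), $p\ge T^{2/3}$, $\omega\le\zeta$ and $F\le\sqrt T$. It is likely that candidate (d) of the central window has contrast at least $c$, for every $\kappa$.*

**Proof.** Put $R_i=(S_i+s^2)^{-1}$, so that $\mathcal L(M)=\frac2\pi\int_0^\infty s^2R_2MR_1\,ds$. For any matrix $Y$ and vectors with $\|y(s)\|\le1$,
$$\Big\|\int_0^\infty S_2^{1/2}R_2\,Y\,y(s)\,ds\Big\|\le\frac\pi2\|Y\|_F .\tag{A.2}$$
Indeed, in an eigenbasis of $S_2$, coordinate $j$ is at most $\pi/2$ times the norm of row $j$ of $Y$.

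The matrices $S_0,S_1,S_2,\Sigma_1,\Sigma_2$ are within a factor of two of each other in the positive definite order. Thus (A.2) gives $\|\mathcal N(M)\|\le C\|M\|_F$. Equivalently, $\|\mathcal N^*(vu^\top)\|_F\le C$ for all unit $u,v$.

Given $S_1$ and $S_2$, Hanson–Wright and nets show that $\|\mathcal N(W)\|\le C\sqrt{p/T}$ is likely. Before normalization, the contrast of (d) is at least $\|\mathcal N(\Delta_0)\|-2\|\mathcal N(W)\|$. It therefore suffices to show that $\|\mathcal N(\Delta_0)\|\ge\theta/8$.

We have $\Sigma_2^{1/2}\Sigma_1^{-1/2}=Ue^{X/2}$ and $\|U-I\|\ge2\angle U/\pi$. By Lemma 2, there are deterministic unit vectors $u,v$ with
$$v^\top(\Sigma_2^{1/2}-\Sigma_1^{1/2})w\ge\theta/2,\qquad w=\Sigma_1^{-1/2}u .$$
Put $\Delta=\Sigma_2-\Sigma_1$ and $\psi=v^\top\mathcal L(\Delta)w$. Since $\|S_1^{1/2}w\|\le2$, it is enough to prove $\psi\ge\theta/4$.

*Fluctuation.* Regard $\psi$ as a function of $Z_i=\Sigma_i^{-1/2}S_i\Sigma_i^{-1/2}$ on the convex set $\|Z_i-I\|\le\zeta$. Differentiate using $\dot R_i=-R_i\dot S_iR_i$. Apply (A.2) with $Y=S_2^{-1/2}\dot S_2S_2^{-1/2}$ for $i=2$, and with $Y=S_2^{-1/2}\Delta S_1^{-1/2}$ for $i=1$. The remaining factors are bounded because $\|S_i^{1/2}R_iS_i^{1/2}\|\le1$ and $\|s^2R_1\|\le1$. This shows that $\psi$ is Lipschitz in Frobenius norm, with constant $C(1+\sqrt F)\le CT^{1/4}$.

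Let $Z_i^\circ$ be the independent matrices $Z_i'$ of Lemma 5, with eigenvalues clipped to $[1-\zeta,1+\zeta]$. It is likely that no clipping occurs and that $|\psi(Z)-\psi(Z^\circ)|\le CT^{1/4-2/5}$.

The matrix absolute value and Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Hence $Z_i^\circ$ is a $CT^{-1/2}$-Lipschitz function of a standard Gaussian matrix. By Gaussian concentration, $|\psi(Z^\circ)-\mathbb E\psi(Z^\circ)|\le\zeta$ is likely.

*Mean.* Put $\Phi_i=\Sigma_i(\Sigma_i+s^2)^{-1}$, and evaluate $R_i$ at $Z_i^\circ$. The law of $Z_i^\circ$ is invariant under sign changes of an eigenbasis of $\Sigma_i$, so $\mathbb ER_i$ is diagonal in that basis. It also lies between the two matrices $\{(1\pm\zeta)\Sigma_i+s^2\}^{-1}$. Therefore
$$\mathbb ER_i=(I+\delta_i)(\Sigma_i+s^2)^{-1},$$
with $\delta_i(s)$ diagonal in that basis and $|\delta_i|\preceq2\zeta\Phi_i$. By independence and the resolvent identity,
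$$\mathbb E\psi(Z^\circ)=\frac2\pi\int_0^\infty v^\top(I+\delta_2)(\Phi_2-\Phi_1)(I+\delta_1)w\,ds .$$

Since $\frac2\pi\int_0^\infty\Phi_i\,ds=\Sigma_i^{1/2}$, the term $\Phi_2-\Phi_1$ contributes at least $\theta/2$. The rest of the integrand is
$$\delta_2\Phi_2-\Phi_1\delta_1+(I+\delta_2)\Phi_2\delta_1-\delta_2\Phi_1(I+\delta_1).$$
Each of the first two terms integrates to a matrix of norm $O(\zeta)$ times $\Sigma_i^{1/2}$. As $\|\Sigma_i^{1/2}w\|\le2$, they contribute $O(\zeta)$.

Each of the last two terms has the form $C\zeta A_2A_1$, where $A_i$ is diagonal in the eigenbasis of $\Sigma_i$ and $|A_i|\preceq\Phi_i$. Write
$$v^\top A_2A_1w=(A_2\Sigma_2^{-1/4}v)^\top\,\Sigma_2^{1/4}\Sigma_1^{-1/4}\,(A_1\Sigma_1^{-1/4}u).$$
The middle matrix has bounded norm, because the square root is operator monotone. Also $\int_0^\infty\Phi_i^2\Sigma_i^{-1/2}ds=(\pi/4)I$. By Cauchy–Schwarz, these terms contribute $O(\zeta)$ as well.

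Thus it is likely that $\psi\ge\theta/2-C\zeta\ge\theta/4$. ∎

### A.3 Proofs of the theorems

**Proof of Theorem 1, upper bounds.** If $p<T^{2/3}$, the hypothesis of (ii) fails and the padded problem satisfies that of (i). So assume $p\ge T^{2/3}$. Put $\eta'=\eta/10$. Take $K$ so large that the central window has
$$\sigma\le(1+\eta')\sqrt{p/(\nu T)}=(1+\eta')\pi\theta/\ell,$$
and put $a=(1+\eta')^3\pi\theta/\ell$.

If $\omega>\zeta$ or $F>p/\sqrt T$, Lemma 4 gives a contrast bounded away from zero. If neither holds and $\|\operatorname{soft}_aE_0\|_F>\zeta$, Lemma 6 does the same. In these cases Lemma 3 bounds the risk by a constant.

In the remaining case, Lemma 2 gives, for small $\zeta$ and large $\ell_0$,
$$\log\min(\log\kappa,F/a^2)\ge(1-4\eta')\ell .$$
Since $a^2\ge p/T$ and $F\le p/\sqrt T$, this forces $H\ge(1-4\eta')\ell$. So this case cannot occur under (i).

Under (ii), we have $F\ge(p/T)e^{(1-4\eta')\ell}$. Lemmas 4(ii) and 3 then bound the risk by
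$$C+\frac{Cp^2}{TF^2}+\frac CF\le C+CTe^{-2(1-4\eta')\ell}.$$
Because $Te^{-2\ell}\ge1$, this is at most $Te^{-(2-\eta)\ell}$ for large $\ell_0$. ∎

**Proof of Theorem 1, lower bound.** Choose $\eta'>0$ with $(1+\eta')/(1-\eta')\le1+\eta/4$. Apply Proposition 1 with $\eta'$ and $a=(1-\eta')\sqrt{p/(\nu T)}$. The example is admissible, and $n\le e^{(1+\eta/4)\ell}\le\sqrt T$. Since $\ell\le\log T$, we have $q:=p-1\ge cT/\log^2T$. Hence $n/q$ is small.

*Reduction.* Let $\gamma\in\{\gamma_1,\gamma_2\}$ satisfy $\gamma(1-\gamma)=\nu$. Let $\Xi$ be the $n\times n$ diagonal matrix with entries $(e^x-1)/\{\gamma+(1-\gamma)e^x\}$. Here $x$ runs over the nonzero eigenvalues of $X$, padded with zeros. Then $\|\Xi\|\le b:=e^a-1$.

For a $q\times n$ matrix $V$ with orthonormal columns, consider the noise covariances
$$I-(1-\gamma)V\Xi V^\top\ \text{ before the change},\qquad I+\gamma V\Xi V^\top\ \text{ after it}.$$
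This pair is simultaneously congruent to $(I,e^X)$. An invariant estimator thus has the same risk here as in the example, for every $V$, and we may draw $V$ uniformly. The factor is independent of the noise and its law does not involve $k_0$, so we discard it.

Put $h=\lfloor c'T/n^2\rfloor$, with $c'$ small. We compare $k_0=k$ with $k_0=k+h$. If $\gamma=\gamma_1$, take $k=\lceil\gamma T\rceil$. Otherwise take $k+h=\lfloor\gamma T\rfloor$. Call the observations with $k<t\le k+h$ *inner* and the others *outer*.

Given $V$, the outer data have the same law under both hypotheses. Let $\Lambda_V$ be its density with respect to the standard Gaussian law $\mathbb P_0$, and let $\bar\Lambda=\mathbb E_V\Lambda_V$.

*Second moment.* Relative to $N(0,I)$, the densities of $N(0,I+M)$ and $N(0,I+M')$ have inner product $\det(I-MM')^{-1/2}$. Put $\Theta=\|V^\top V'\|_F^2$. The nuclear norm of $V\Xi V^\top V'\Xi V'^\top$ need not be controlled by $\Theta$, but its nonzero eigenvalues are those of $\Xi(V^\top V')\Xi(V^\top V')^\top$. The latter matrix has nuclear norm at most $b^2\Theta$ and spectral norm at most $b^2$.

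Since $k(1-\gamma)^2+(T-k-h)\gamma^2\le\nu T+1$, we obtain, for large $\ell_0$,
$$\mathbb E_0\Lambda_V\Lambda_{V'}\le\exp\Big\{\frac{(\nu T+1)b^2\Theta}{2(1-b^2)}\Big\}\le\exp\{(1-\eta')q\Theta/2\}.\tag{A.3}$$

Let $Z$ be a $q\times n$ standard Gaussian matrix, and realize $V'$ as $Z(Z^\top Z)^{-1/2}$. Then $\mathbb E(Z\mid V')=\bar sV'$, where $\bar s\ge\mathbb Es_n(Z)\ge\sqrt q-\sqrt n$ (Davidson and Szarek, 2001). For independent $V,V'$ and $0<\lambda<1$, Jensen's inequality gives
$$\mathbb E\exp(\lambda\bar s^2\Theta/2)\le\mathbb E\exp(\lambda\|V^\top Z\|_F^2/2)=(1-\lambda)^{-n^2/2}.$$
As $n/q$ is small, it follows that
$$\mathbb E\exp\{(1-\eta'/2)q\Theta/2\}\le e^{Cn^2}.\tag{A.4}$$

*Posterior overlap.* Let $\tilde{\mathbb E}$ refer to two independent draws $V,V'$ from the posterior given the outer data, averaged over those data. For $\varphi(V,V')\ge0$, Cauchy–Schwarz followed by Jensen gives
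$$\tilde{\mathbb E}\varphi=\mathbb E_0\frac{\mathbb E_{V,V'}\,\varphi\Lambda_V\Lambda_{V'}}{\bar\Lambda}\le\mathbb E_0\big(\mathbb E_{V,V'}\,\varphi^2\Lambda_V\Lambda_{V'}\big)^{1/2}\le\big(\mathbb E_{V,V'}\,\varphi^2\,\mathbb E_0\Lambda_V\Lambda_{V'}\big)^{1/2}.$$
By (A.3) and (A.4), $\tilde{\mathbb E}\exp(\eta'q\Theta/8)\le e^{Cn^2}$.

*Conclusion.* Let $\mathbb Q$ keep the mixture law of the outer data and make the inner data independent standard Gaussian. The determinant formula shows that each of the two hypotheses has $\chi^2$ divergence from $\mathbb Q$ at most $\tilde{\mathbb E}\exp(hb^2\Theta)-1$.

Since $b^2\le Cq/T$, Jensen's inequality bounds this by $\exp(Cn^2h/T)-1$, which is at most $1/4$ for small $c'$. The two hypotheses are therefore within $1/2$ in total variation. By Le Cam's two-point bound, the risk is at least
$$h/4\ge cTe^{-(2+\eta/2)\ell}\ge Te^{-(2+\eta)\ell}.\qquad∎$$

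**Proof of Theorem 2.** Take $\kappa=\infty$ and pad to $p\ge T^{2/3}$. If $\omega>\zeta$ or $F>p/\sqrt T$, Lemma 4 gives a contrast bounded away from zero. Otherwise $F\le\sqrt T$, and Lemma 7 does the same. Apply Lemma 3. ∎

**Proof of Theorem 3.** If $\omega\le\zeta$, apply Lemma 2 with any $a>\omega$. Then $\operatorname{soft}_aE_0=0$ and $F/a^2\le p$. Letting $a\downarrow\omega$ shows that $\omega\ge c/\log N$, and this also holds when $\omega>\zeta$.

Use Lemma 4(i) with $x=c'T/\log^2N$, for small $c'$. The contrast is then at least $c/(4\log N)$. Since $Te^{-x}\le\log^2N/c'$, Lemma 3 gives the upper bound.

For the lower bound, apply Proposition 1 with $\eta=1$ and $a=2\pi\theta/\log N$. Then $n\le p$ and Assumption 3 holds. Put $Y=(e^X-I)/(4a)$, so that $\|Y\|\le1/2$, and let $P_\pm=N(0,I\pm Y)$. Take
$$\varepsilon_t^{(1)}\sim\tfrac12P_++\tfrac12P_-,\qquad e^{X/2}\varepsilon_t^{(2)}\sim(\tfrac12+2a)P_++(\tfrac12-2a)P_- .$$
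These two laws have covariances $I$ and $e^X$. Both noise vectors thus have identity covariance, and they satisfy (S) for small $a$.

The density ratio of the two laws lies in $[1-4a,1+4a]$, so their $\chi^2$ divergence is at most $16a^2$. Two change points at distance $h=\lfloor1/(32a^2)\rfloor$ therefore give data laws within $1/2$ in total variation. Every estimator has risk at least $h/4\ge c\log^2N$ at one of them. ∎

## References

Aleksandrov, A. B., Peller, V. V. (2011). Estimates of operator moduli of continuity. arXiv:1104.3553.

Anderson, G. W., Guionnet, A., Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Bai, J., Han, X., Shi, Y. (2020). Estimation and inference of change points in high-dimensional factor models. *Journal of Econometrics* **219**: 66–100.

Benaych-Georges, F., Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics* **227**: 494–521.

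Chen, Z., Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Doukhan, P. (1994). *Mixing: Properties and Examples.* Springer.

Duan, J., Bai, J., Han, X. (2023). Quasi-maximum likelihood estimation of break point in high-dimensional factor models. *Journal of Econometrics* **233**: 209–236.

Enikeeva, F., Klopp, O., Rousselot, M. (2023). Change point detection in low-rank VAR processes. arXiv:2305.00311.

Gao, Z., Tsay, R. S. (2019). A structural-factor approach to modeling high-dimensional time series and space-time data. *Journal of Time Series Analysis* **40**: 343–362.

Gohberg, I. C., Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* American Mathematical Society.

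Gurdogan, H., Menz, G. (2026). A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271.

Jia, L., Hu, S., Gao, Z. (2026). Structural change detection in high-dimensional transformed factor models via canonical correlation analysis. arXiv:2606.01553.

Kahan, W. (1973). Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proceedings of the American Mathematical Society* **39**: 235–241.

Li, R.-C. (1997). Relative perturbation bounds for the unitary polar factor. *BIT* **37**: 67–75.

Liu, X., Zhang, T. (2022). Estimating change-point latent factor models for high-dimensional time series. *Journal of Statistical Planning and Inference* **217**: 69–91.

Mathias, R. (1997). A bound for the matrix square root with application to eigenvector perturbation. *SIAM Journal on Matrix Analysis and Applications* **18**: 861–867.

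Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **35**: 299–314.

Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* **18**(82): 1–9.

Tiao, G. C., Tsay, R. S. (1989). Model specification in multivariate time series. *Journal of the Royal Statistical Society B* **51**: 157–213.

Wang, D., Yu, Y., Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* **27**: 554–575.

Wang, T., Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society B* **80**: 57–83.
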